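# Certificate-Guided Learning: Optimal Sample Complexity for Surrogates of Turaco Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Turaco static analysis attaches a number $z$ to each path of a numerical program. This number bounds a neural sample complexity measure $\zeta$. It thereby certifies that $n$ executions on inputs from the unit sphere yield a surrogate with error $O(\sqrt{z/n})$. The gap between $z$ and $\zeta$ has been treated as imprecision. We ask what the certificate $z$ itself is worth.

For programs built from arithmetic, $\sin$ and $\exp$, we prove that the distribution-free minimax absolute error is $\Theta(\sqrt z/n)$, in every dimension and with no logarithmic factor. The number of executions needed thus falls from $z/\epsilon^2$ to its square root. This rate is impossible given only a bound on $\zeta$, and impossible for the networks that the analysis was designed for. It is attained by the median of $O(\log n)$ randomly perturbed linear programs, using a density from the recent proof of the Komlós conjecture. We also determine the sharp rates on all $\ell_q$ balls with $q\ge2$ and on high-dimensional cubes, and the optimal division of samples among paths.

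## 1 Introduction

A *surrogate* is a model trained to imitate a program from examples of its behavior. For instance, Esmaeilzadeh et al. [2012] replace numerical kernels by small networks that run faster. Every training example costs an execution of the program, so one would like to read off from the source code how many examples are needed.

### 1.1 Complexity Certificates

Renda et al. [2023] give a language and an analysis, Turaco, for this purpose. They build on a bound of Arora et al. [2019] and Agarwala et al. [2021]. For inputs on the unit sphere and a 1-Lipschitz loss, a wide two-layer network learns an analytic function $f$, with probability $1-\delta$, to error

$$O\Big(\sqrt{(\zeta(f)+\log(1/\delta))/n}\Big). \tag{1}$$

For each path, Turaco computes a number $z\ge\zeta(f)$, which we call the path's *certificate*. Renda et al. substitute it into (1) and optimize. Ignoring the confidence term, they sample a path of frequency $p$ in proportion to $(p\sqrt z)^{2/3}$.

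### 1.2 The Value of a Certificate

This reasoning uses the certificate only through the inequality $\zeta(f)\le z$. But the analysis is incomplete: many functions with small $\zeta$ have no program with a small certificate. A small certificate therefore carries additional information. Our question is:

> How many samples are needed to learn a function that Turaco certifies at level $z$?

### 1.3 Our Approach: Perturbed $\ell_1$ Fitting

**Certificates as norms.** A certified function is a linear function of monomial features. Its weights are bounded in $\ell_1$, while on the unit ball its features are bounded in $\ell_2$. Kernel bounds use only the $\ell_2$ norm of the weights.

**Learning.** We fit the samples with an absolute loss, an $\ell_1$ penalty and a random linear term. The effect of deleting one sample is no greater than that of shifting the random term by plus or minus that sample's feature vector. We therefore need noise that is bounded in $\ell_\infty$ and nearly invariant under shifts bounded in $\ell_2$. Such noise exists in every dimension, and it is the starting point of the proof of the Komlós conjecture [Guo et al. 2026].

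**Contributions.**

- The minimax error $\Theta(\sqrt z/n)$ on the Euclidean ball, with an efficient learner and a high-probability bound (Theorem 4.4). The main tool is a general leave-one-out inequality for $\ell_1$-penalized regression (Lemma 4.1).
- The minimax error for whole programs, attained by sampling each path in proportion to $(p\sqrt z)^{1/2}$ (Theorem 4.5).
- Lower bounds showing that neither a bound on $\zeta$, nor a rotation-invariant learner, nor minimum-certificate interpolation achieves this rate (Theorem 5.1).
- Matching upper and lower bounds on $\ell_q$ balls and high-dimensional cubes, from a second construction of the noise (Theorem 5.2).

## 2 Example

**Programs under study.** Consider three branch-free programs on the unit sphere of $\mathbb R^d$.

| Trace | Code | Certificate |
|---|---|---|
| Sparse | `y = x1` | $1$ |
| Dense | `y = (± x1 ± ... ± xd) / sqrt(d)` | $d$ |
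| Nonlinear | `y = sin(x1 * x2)` | $(2\cosh 1)^2\approx 9.52$ |

**Complexity.** The sparse and dense traces are rotations of each other, and both have $\zeta=1$. As an estimate of $\zeta$, the certificate of the dense trace is off by a factor of $d$.

**Results.** The two certificates nevertheless predict the right errors. Take $d=2n$ and draw inputs uniformly from the standard basis. At least half of the signs in the dense trace go unobserved, so every learner has worst-case error $\Omega(1/\sqrt n)$. This is the order of $\sqrt z/n$ for $z=d$.

Our learner has expected error at most $45/n$ on the sparse trace and $139/n$ on the nonlinear trace. These bounds hold for every dimension and input distribution, and the learner is not told which variables or monomials occur. A rotation-invariant learner cannot distinguish the sparse problem from the dense one, and has worst-case error $\Omega(1/\sqrt n)$ on both.

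## 3 Certificates as Coefficient Norms

This section defines the learning problem and identifies the quantity that the analysis bounds.

### 3.1 The Certified Learning Problem

A *trace* is a sequence of assignments built from inputs $x_1,\dots,x_d$, real constants, negation, addition, multiplication, $\sin$ and $\exp$. Turaco also has a logarithm, which we discuss in Section 7.

The analysis assigns a pair $(\nu,\nu')$ to each value. An input receives $(1,1)$, a constant $a$ receives $(|a|,0)$, and negation changes nothing. The other rules are:

$$
\begin{aligned}
e_1+e_2&:\ (\nu_1+\nu_2,\ \nu_1'+\nu_2'), &\qquad \sin e&:\ (\sinh\nu,\ \nu'\cosh\nu),\\
e_1\cdot e_2&:\ (\nu_1\nu_2,\ \nu_1'\nu_2+\nu_1\nu_2'), & \exp e&:\ (\exp\nu,\ \nu'\exp\nu).
\end{aligned}
$$

The certificate is $(\nu')^2$ for the returned value.

A *learner* is a possibly randomized procedure that receives $n$ pairs $(x_i,f(x_i))$, with the $x_i$ drawn independently from a distribution $D$, and returns a function $\hat f$. It does not see the code. Its error is

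$$\operatorname{err}(\hat f)=\mathbb E_{x\sim D}|\hat f(x)-f(x)|.$$

This dominates every 1-Lipschitz loss that vanishes on correct predictions. We study

$$R_q(n,d,z)=\inf_{\text{learners}}\ \sup_{D,f}\ \mathbb E\operatorname{err}(\hat f).$$

Here $D$ ranges over distributions on the unit $\ell_q$ ball of $\mathbb R^d$, and $f$ over traces with certificate at most $z$.

### 3.2 What the Analysis Computes

For a power series $f(x)=\sum_\alpha a_\alpha x^\alpha$, write $|\alpha|$ for the total degree, and define

$$[f]=\sum_\alpha|\alpha|\,|a_\alpha|,\qquad \mathcal T_z=\{f:[f]\le\sqrt z\}.$$

**Lemma 3.1.** *Every trace with certificate at most $z$ computes a member of $\mathcal T_z$. Every polynomial in $\mathcal T_z$ is computed by such a trace.*

The proof is in Appendix A. Our upper bounds hold for all of $\mathcal T_z$, and our lower bounds use only polynomials.

The measure $\zeta$ differs from $[f]^2$ in allowing expansions into products of arbitrary unit linear forms, and not just products of coordinates. In particular, $\zeta(\langle w,\cdot\rangle)\le\|w\|_2^2$, whereas $[\langle w,\cdot\rangle]=\|w\|_1$.

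### 3.3 Features

Set $\phi_0(x)=1$ and $\phi_\alpha(x)=x^\alpha/|\alpha|$ for $\alpha\ne0$. Then $f=\langle w,\phi\rangle$ with $\|w\|_1=|f(0)|+[f]$.

Suppose $2\le q<\infty$ and $\|x\|_q\le1$. The multinomial theorem gives $\sum_{|\alpha|=k}|x^\alpha|^q\le1$, so

$$\|\phi(x)\|_q\le\Big(1+\sum_{k\ge1}k^{-q}\Big)^{1/q}\le\kappa:=\sqrt{1+\pi^2/6}. \tag{2}$$

Let $\phi^n(x)$ be $\phi(x)$ with all entries smaller than $1/n$ in absolute value replaced by zero. This changes $\langle w,\phi(x)\rangle$ by at most $\|w\|_1/n$. On $[-1,1]^d$ only indices with $|\alpha|\le n$ survive, so we regard $\phi^n(x)$ as a vector in a finite-dimensional space $\mathbb R^M$.

## 4 Certificate-Guided Learning

This section presents the learner and its guarantees. The proofs are in Appendix B.

### 4.1 Perturbed Fits

Fix vectors $v_1,\dots,v_n\in\mathbb R^M$, arbitrary labels $y_1,\dots,y_n\in\mathbb R$, and parameters $b>0$ and $0<\tau<1/2$. Call a random vector $U$ *$(b,\tau)$-admissible* if it has a density, has mean zero, takes values in $(-b,b)^M$, and satisfies

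$$d_{\rm TV}(U,U+v_i)\le\tau\qquad\text{for every }i.$$

For $I\subseteq\{1,\dots,n\}$ and $u\in(-b,b)^M$, let $w_I(u)$ minimize

$$F_{I,u}(w)=\sum_{k\in I}|\langle v_k,w\rangle-y_k|+b\|w\|_1-\langle u,w\rangle. \tag{3}$$

This is a linear program, and its solution is unique for almost every $u$. We write $-i$ for the set of all indices other than $i$.

Let $Q_i$ be the quantile function of $\langle v_i,w_{-i}(U)\rangle$. We predict $y_i$ by the trimmed mean

$$\hat y_i=\frac1{1-2\tau}\int_\tau^{1-\tau}Q_i(s)\,ds,$$

which does not use the label $y_i$.

**Lemma 4.1 (leave-one-out inequality).** *If $U$ is $(b,\tau)$-admissible, then for every $w\in\mathbb R^M$,*

$$\sum_{i=1}^n|\hat y_i-y_i|\le\frac1{1-2\tau}\Big(\sum_{i=1}^n|\langle v_i,w\rangle-y_i|+b\|w\|_1\Big).$$

**The learner.** Given $n-1$ labeled inputs and a query $x_n$, set $v_i=\phi^n(x_i)$ and return $\hat y_n$. The law of $U$ may depend on $x_1,\dots,x_n$, but not on their order or their labels.

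**Lemma 4.2.** *Let the pairs $(x_i,y_i)$ be i.i.d. with inputs in $[-1,1]^d$, and suppose that the noise is always $(b,\tau)$-admissible. Then for every $g$ with $[g]<\infty$,*

$$\mathbb E|\hat y_n-y_n|\le\frac1{1-2\tau}\Big(\mathbb E|g(x_n)-y_n|+(1+b)\frac{|g(0)|+[g]}n\Big). \tag{4}$$

*If the labels are values of $f$ and $\tau=1/4$, then spending one more sample to center the labels gives an $n$-sample learner with*

$$\mathbb E\operatorname{err}(\hat f)\le4(1+b)[f]/n. \tag{5}$$

### 4.2 The Euclidean Ball

It remains to find admissible noise with small $b$. The following estimate is known. It underlies the work of Smirnov and Vershynin [2026] and Guo et al. [2026], and our proof follows that of Karingula and Lovett [2026, Lemma 4.1].

**Lemma 4.3.** *Let the coordinates of $U$ be independent with density $b^{-1}\cos^2(\pi t/2b)$ on $(-b,b)$. Then $d_{\rm TV}(U,U+v)\le\pi\|v\|_2/(2b)$ for every $v$.*

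By (2), on the Euclidean ball we can take $b=\pi\kappa/(2\tau)$, independently of $n$ and $d$.

**Theorem 4.4.** *For all $n,d\ge1$ and $z>0$,*

$$\frac{\sqrt z}{3n}\le R_2(n,d,z)\le\frac{45\sqrt z}n.$$

*The lower bound holds on the unit sphere. The upper bound is attained by a learner that knows neither $z$ nor $D$. Moreover, for every $f\in\mathcal T_z$ and every $D$ on the Euclidean unit ball:*

*(a) Given $z$, expected error $184\sqrt z/n$ is attained by the clipped median of $O(\log n)$ fits (3). Each is a linear program with $O(n^3)$ variables and constraints. Building the constraints and evaluating the surrogate take $\operatorname{poly}(n,d)$ arithmetic operations.*

*(b) If $|f|\le1$ on the support of $D$, a variant of the learner has, with probability at least $1-\delta$,*

$$\operatorname{err}(\hat f)=O\Big(\frac{\sqrt z+\log(2/\delta)}n\Big).$$

Part (b) is the counterpart of (1). It lowers the number of executions from order $(z+\log(1/\delta))/\epsilon^2$ to order $(\sqrt z+\log(1/\delta))/\epsilon$.

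**Adaptivity.** The bound (5) depends on $[f]$ and not on how the trace is written, so cancellations that the analysis misses cost the learner nothing. By (4), the learner also competes with every $g$ that is close to $f$ under $D$, with a leading constant arbitrarily close to one.

**Linear regression.** The same argument with $v_i=x_i$ gives a statement that does not mention programs. Under any distribution on the Euclidean unit ball, $n-1$ exact values of $\langle w,x\rangle$ suffice for expected absolute error $4\pi\|w\|_1/n$.

### 4.3 Sample Allocation

Consider a program with $c$ paths, with frequencies $p_i>0$ and certificates at most $z_i>0$. As in Renda et al., we can sample from each path, and we can determine the path of a query. Let

$$S=\sum_{i=1}^c p_i^{1/2}z_i^{1/4}.$$

**Theorem 4.5.** *Let $n\ge2c$, with inputs in the Euclidean unit ball. Giving path $i$*

$$n_i=\big\lceil n\,p_i^{1/2}z_i^{1/4}/(2S)\big\rceil$$

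*samples uses at most $n$ samples and yields expected error at most $90S^2/n$.*

*Conversely, for any $(p_i)$ and $(z_i)$, every learner has expected error at least $S^2/(8n)$ on some such program and distribution on a unit sphere. This holds even if the learner knows $D$, shares data among paths, and chooses its $n$ inputs adaptively from the support of $D$.*

The choice of exponent matters. Take one frequent path and $k$ paths that are each $k^2$ times rarer, all with certificate $1$, so that $S^2\le4$. For $n\ge k^{4/3}$, the two-thirds rule gives each rare path at most $2nk^{-4/3}$ samples. The rare paths have total frequency at least $1/(2k)$. By Theorem 4.4, per-path learners then have worst-case error at least $k^{1/3}/(12n)$, against $O(1/n)$ for the allocation above.

## 5 Analysis: Where the Gain Is Lost

This section examines how the rate depends on the certificate, the learner and the input domain.

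### 5.1 Other Information and Other Learners

A learner is *rotation-invariant* if applying one orthogonal map to the training inputs and the query leaves the law of its prediction unchanged. Gradient descent on a network with a fully connected, isotropically initialized first layer has this property, at any width and depth [Ng 2004]. This includes the networks in (1).

**Theorem 5.1.** *The following bounds hold for inputs on a unit sphere.*

*(a) In dimension $2n$, every learner has expected error at least $\sqrt{z/(8n)}$ for some $D$ and some trace with $\zeta(f)\le z$.*

*(b) In dimension $2n$, every rotation-invariant learner has expected error at least $\sqrt{z/(8n)}$ for some $D$ on the trace $\sqrt z\,x_1$, whose certificate is $z$.*

*(c) For all large $n$, in dimension $\lceil2n/\log n\rceil+1$, every learner that returns a member of $\mathcal T_z$ consistent with its samples has expected error at least $\sqrt z\log n/(9n)$ for some $D$ and some trace with certificate $z$.*

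Parts (a) and (b) show that (1) has the right order both for its hypothesis and for its learner. Part (c) shows that choosing the interpolant with the smallest $[\,\cdot\,]$ is not optimal. The proofs adapt standard constructions and are in Appendix C.

### 5.2 Other Input Domains

Program inputs are often normalized one coordinate at a time, which places them in a cube. The next theorem describes the transition from the ball to the cube. Here $\asymp$ hides only absolute constants.

**Theorem 5.2.** *For all $n\ge1$ and $2\le q<\infty$,*

$$\sup_dR_q(n,d,z)\asymp\sqrt z\,\min\big\{1,\ \sqrt q\;n^{-1/2-1/q}\big\}.$$

*For $d\ge64$ and $n\le2^{\sqrt d}$,*

$$R_\infty(n,d,z)\asymp\sqrt z\,\min\Big\{1,\ \frac{\log d}{\sqrt{n\log(nd)}}\Big\}.$$

*The upper bound for the cube holds for all $d\ge2$ and $n\ge1$.*

On these domains the features can have large $\ell_2$ norm, so Lemma 4.3 does not suffice. We instead use a random combination of the feature vectors themselves. Its coefficients are Gaussian, reweighted to keep the combination inside a cube.

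**Lemma 5.3.** *Let $X$ be the matrix with rows $v_1,\dots,v_n$ and columns $X_1,\dots,X_M$. Let $\beta>0$, let $Z$ be standard normal, and put $\theta_j=\Pr(8\|X_j\|_2|Z|>\beta)$. Suppose that*

$$\sum_jX_{ij}^2\theta_j\le\beta^2/256\qquad\text{for every }i. \tag{6}$$

*Then there is $(2\beta,1/4)$-admissible noise whose law does not depend on the order of the rows.*

Appendix D proves Lemma 5.3 and Theorem 5.2.

## 6 Related Work

**Surrogates and analytic functions.** The closest work is that of Renda et al. [2023], from which we take the language, the analysis and the allocation problem. Their rules, and the product and chain rules in Lemma 3.1, descend from Agarwala et al. [2021]. Agarwala et al. also show that their measure is tight as a bound on Rademacher complexity. This is consistent with Theorem 4.4, which uses exact labels and does not pass through uniform convergence.

**Realizable regression.** Our use of leave-one-out error follows Haussler et al. [1994]. For general classes, Aden-Ali et al. [2023] bound the absolute error by $O(\gamma+d_\gamma/n)$ plus a confidence term, where $d_\gamma$ is a shattering dimension at scale $\gamma$. Attias et al. [2023] and Høgsgaard et al. [2026] bound the probability of an error larger than $\gamma$ by related dimensions divided by $n$. The latter use a median of three interpolants.

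The class $\mathcal T_1$ shatters $\lfloor1/\gamma\rfloor$ basis vectors at scale $\gamma$. In high dimension, the first approach therefore gives at best $n^{-1/2}$, and integrating the second over $\gamma$ gives at best $(\log n)/n$. We expect that covering arguments can reach $\operatorname{polylog}(n)/n$ for this class, although we have not seen this stated. By Theorem 5.1(c), an argument that applies to all interpolants in the class cannot reach $1/n$.

**Sparse recovery.** The theorems of Kashin [1977] and Garnaev and Gluskin [1984] give sharp recovery rates for $\ell_1$ balls from suitably chosen linear measurements. There is also a large literature on recovering functions with summable coefficients from samples, including Krieg [2023] and the survey of Adcock et al. [2024]. Those sampling results use a dictionary that is orthonormal for a prescribed measure. Our upper bounds make no assumption relating the monomials to $D$.

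**Perturbation and discrepancy.** Adding a random linear term for stability is the objective perturbation method of Chaudhuri et al. [2011]. Smirnov and Vershynin [2026] connect the Fisher information of densities on convex bodies to discrepancy. Guo et al. [2026] and Karingula and Lovett [2026] turn nearly shift-invariant densities into balanced signings. Lemma 4.1 turns them into predictors, and does not use the signing theorem. The Gaussian comparison in Lemma 5.3 is in the spirit of the use of Šidák's lemma in partial coloring [Giannopoulos 1997].

**Lower bounds.** The rotation argument in Theorem 5.1(b) follows Ng [2004] and Warmuth et al. [2021]. The hidden-coordinate construction in part (c) follows lower bounds for proper learners [Daniely and Shalev-Shwartz 2014; Høgsgaard et al. 2026].

## 7 Assumptions and Limitations

**Logarithms.** Turaco's rule for `log{b}` has to be excluded. It gives a finite certificate to `log{3.88}(0.75 * x1)`, an expression from the appendix of Renda et al., and hence to the two functions $\pm x_2\log(0.75x_1)$. These vanish at $(1,0)$ and are unbounded near $(0,1)$ on the unit circle. The two-point argument of Appendix B.4 then shows that the worst-case expected absolute error is infinite.

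Primitives expanded around zero cause no difficulty. For example, Lemma 3.1 extends to $\log(1+e)$ with the rule $(-\log(1-\nu),\ \nu'/(1-\nu))$ for $\nu<1$.

**Input scale.** For inputs of Euclidean norm at most $r$, Theorem 4.4 applies to the certificate obtained by starting each input at $(r,r)$. Each fixed trace on a bounded domain is thus learned at rate $O(1/n)$. We do not determine the sharp dependence on $d$ for cubes when $n>2^{\sqrt d}$.

**Form of the surrogate.** Our surrogate is an ensemble of thresholded polynomials, not a neural network. When $D$ is known, a network can be fitted to it with no further executions of the program. We do not bound the width or training time that this requires.

**Worst-case guarantees.** Our results concern scalar outputs and real arithmetic. They are optimal over all programs with given certificates, and a particular program may be much easier. We report no experiments and have not optimized constants.

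## 8 Conclusion

A Turaco certificate says more than the complexity bound it was designed to establish. It bounds an $\ell_1$ norm of Taylor coefficients, and a learner that uses this norm needs only $\Theta(\sqrt z/\epsilon)$ executions on the unit sphere. The gain shrinks as the input domain grows toward a high-dimensional cube, at the rates given in Theorem 5.2.

## A Certificates as Coefficient Norms

*Proof of Lemma 3.1.* Let $\|f\|_A=\sum_\alpha|a_\alpha|$. We show by induction that a value with pair $(\nu,\nu')$ satisfies $\|f\|_A\le\nu$ and $[f]\le\nu'$.

Inputs, constants and negation are immediate, and addition follows from the triangle inequality. Degrees add under multiplication, so

$$\|fg\|_A\le\|f\|_A\|g\|_A,\qquad [fg]\le[f]\|g\|_A+\|f\|_A[g].$$

This handles products, and gives $\|f^k\|_A\le\nu^k$ and $[f^k]\le k\nu^{k-1}\nu'$. Summing against the absolute Taylor coefficients of $\sin$ and $\exp$ gives the remaining rules.

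For the converse, write the polynomial as a sum of monomials. The analysis assigns $(|a_\alpha|,|\alpha||a_\alpha|)$ to $a_\alpha x^\alpha$, so the certificate is exactly $[f]^2$. ∎

## B Certificate-Guided Learning

### B.1 Proof of Lemma 4.1

**Uniqueness.** For $u$ in the open cube, $F_{I,u}$ is coercive and so has a minimizer. Each minimizer is a subgradient at $u$ of the finite convex function $u\mapsto-\min_wF_{I,u}(w)$. That function is differentiable almost everywhere. Hence there is a Borel set $G$ of full measure in the cube on which all the $w_I(u)$ are unique. Since $U$ has a density, $U\in G$ almost surely.

For $u\in G$, let $w(u)$ be the fit to all $n$ samples, and define

$$r_i(u)=\langle v_i,w(u)\rangle-y_i,\qquad h_i(u)=\langle v_i,w_{-i}(u)\rangle-y_i.$$

**Training error.** The term $b\|w\|_1-\langle u,w\rangle$ is nonnegative. So $\sum_i|r_i(u)|$ is at most the minimum of the full objective, and hence at most its value at any fixed $w$. Since $\mathbb EU=0$,

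$$\sum_i\mathbb E|r_i(U)|\le\sum_i|\langle v_i,w\rangle-y_i|+b\|w\|_1. \tag{7}$$

**Deleting a sample.** We claim that $h_i(u-v_i)\le r_i(u)$ whenever $u$ and $u-v_i$ lie in $G$.

Put $w^1=w(u)$, $w^2=w_{-i}(u-v_i)$ and $s_k=\langle v_i,w^k\rangle$. The claim is trivial if $w^1=w^2$. Otherwise, the optimality of $w^1$ and the unique optimality of $w^2$ give

$$
\begin{aligned}
F_{-i,u}(w^1)+|s_1-y_i|&\le F_{-i,u}(w^2)+|s_2-y_i|,\\
F_{-i,u}(w^2)+s_2&<F_{-i,u}(w^1)+s_1.
\end{aligned}
$$

Adding them yields

$$s_2-s_1<|s_2-y_i|-|s_1-y_i|\le|s_2-s_1|,$$

which forces $s_2<s_1$. This proves the claim. Reversing the shift shows in the same way that $h_i(u+v_i)\ge r_i(u)$ whenever $u$ and $u+v_i$ lie in $G$.

**Tails.** By the claim and admissibility, for every $t$,

$$\Pr(r_i(U)>t)\ge\Pr\big(U-v_i\in G,\ h_i(U-v_i)>t\big)\ge\Pr(h_i(U)>t)-\tau. \tag{8}$$

Likewise, $\Pr(r_i(U)<-t)\ge\Pr(h_i(U)<-t)-\tau$.

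**Trimming.** Let $Q=Q_i-y_i$, the quantile function of $h_i(U)$. By (8),

$$\int_0^{1-\tau}Q(s)^+ds=\int_0^\infty\big(\Pr(h_i(U)>t)-\tau\big)^+dt\le\mathbb E\,r_i(U)^+.$$

Similarly, $\int_\tau^1Q(s)^-ds\le\mathbb E\,r_i(U)^-$. Therefore

$$(1-2\tau)|\hat y_i-y_i|\le\int_\tau^{1-\tau}|Q(s)|\,ds\le\mathbb E|r_i(U)|.$$

Summing over $i$ and applying (7) completes the proof. ∎

### B.2 Proof of Lemma 4.2

Let $w$ be the weight vector of $g$, restricted to degrees at most $n$, and let $B=|g(0)|+[g]$. Then $\|w\|_1\le B$ and $|\langle v_i,w\rangle-g(x_i)|\le B/n$. The right side of (7) is thus at most

$$\sum_i|g(x_i)-y_i|+(1+b)B.$$

The construction is symmetric in the $n$ pairs, so $\mathbb E|\hat y_i-y_i|$ does not depend on $i$. Taking expectations in Lemma 4.1 and dividing by $n$ gives (4).

For (5), use the extra sample $x_0$ to subtract $f(x_0)$ from the other labels, and add it back to the prediction. Conditionally on $x_0$, apply (4) to $g=f-f(x_0)$. This function has $[g]=[f]$ and $|g(0)|\le\sum_{\alpha\ne0}|a_\alpha|\le[f]$. ∎

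### B.3 Proof of Lemma 4.3

Let $\chi(t)=b^{-1/2}\cos(\pi t/2b)$ on $(-b,b)$, extended by zero. It is Lipschitz, with

$$\int\chi^2=1,\qquad\int\chi\chi'=0,\qquad\int(\chi')^2=\frac{\pi^2}{4b^2}.$$

The square root of the density of $U$ is $\Psi(u)=\prod_j\chi(u_j)$. The cross terms in $\int\langle v,\nabla\Psi\rangle^2$ vanish, so $\|\langle v,\nabla\Psi\rangle\|_{L^2}=\pi\|v\|_2/(2b)$. Integrating along the shift shows that this also bounds $\|\Psi-\Psi(\cdot-v)\|_{L^2}$. By Cauchy–Schwarz,

$$d_{\rm TV}(U,U+v)\le\tfrac12\|\Psi-\Psi(\cdot-v)\|_{L^2}\,\|\Psi+\Psi(\cdot-v)\|_{L^2}\le\frac{\pi\|v\|_2}{2b}.\qquad∎$$

### B.4 Proof of Theorem 4.4

**Upper bound.** Take $\tau=1/4$ and $b=2\pi\kappa<10.25$. By (2) and Lemma 4.3, the noise is admissible. Then (5) gives $45\sqrt z/n$.

**Lower bound.** Let $f=\pm\sqrt z(1+x_1)$ with a uniformly random sign. Let $D$ put mass $1/(n+1)$ on $e_1$ and the rest on $-e_1$. With probability at least $1/e$, all samples equal $-e_1$ and reveal nothing about the sign. The expected error at $e_1$ is then at least $2\sqrt z$. The overall expected error is therefore at least $2\sqrt z/(e(n+1))\ge\sqrt z/(3n)$.

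**Part (a).** Center the labels as in B.2, so that they lie in $[-2\sqrt z,2\sqrt z]$. Draw an odd number $K\ge32\log(2n)$ of independent copies of $U$. Take the median of the $K$ predictions and clip it to that interval.

Fix the data, and put $t_i=8\,\mathbb E|r_i(U)|$. By (8) and Markov's inequality, each of the events $h_i(U)>t_i$ and $h_i(U)<-t_i$ has probability at most $3/8$. By Hoeffding's inequality, the median errs by more than $t_i$ with probability at most $2e^{-K/32}\le1/n$.

The expected error at point $i$ is thus at most $t_i+4\sqrt z/n$. By (7) and B.2, $\sum_it_i\le16(1+b)\sqrt z\le180\sqrt z$. Symmetry now gives $184\sqrt z/n$.

By (2), each $\phi^n(x)$ has at most $\kappa^2n^2$ nonzero entries. Their index set is closed under lowering an exponent, so breadth-first search from $\alpha=0$ lists it in $\operatorname{poly}(n,d)$ operations. A feature that vanishes on every training input receives weight zero in (3), because $|u_j|<b$. Only $O(n^3)$ features and noise coordinates are therefore needed.

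**Part (b).** We use the main theorem of Aden-Ali et al. [2023], which states the following. Suppose that a predictor is symmetric in its training data, and that for a loss with values in $[0,1]$ its total leave-one-out loss is at most $L$ on every realizable sample. Let $4$ divide $n$. Then, with probability at least $1-\delta$, the predictors trained on the first $n/4,\dots,n-1$ samples have average risk $O((L+\log(2/\delta))/n)$.

Apply this on the support of $D$, with loss $|\hat y-y|/2$, to our uncentered learner clipped to $[-1,1]$. Since $|f(0)|\le1+\sqrt z$, Lemma 4.1 and B.2 give $L=(1+b)(1+2\sqrt z)$. By convexity, the average of these predictors satisfies the claimed bound. For other $n$, discard at most three samples, or return zero if $n<4$. ∎

### B.5 Proof of Theorem 4.5

Write $\omega_i=p_i\sqrt{z_i}$, so that $S=\sum_i\sqrt{\omega_i}$. The allocation uses at most $n/2+c\le n$ samples. By Theorem 4.4, its expected error is at most $45\sum_i\omega_i/n_i\le90S^2/n$.

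For the converse, let $m_i=\lceil3n\sqrt{\omega_i}/S\rceil$, so that $\sum_im_i\le4n$. The program has inputs $x_{ij}$ for $i\le c$ and $j\le m_i$. It takes the first path $i$ for which $\sum_jx_{ij}>0$, or the last path if there is none. On path $i$ it returns

$$\frac{\sqrt{z_i}}{m_i}\sum_j\sigma_{ij}x_{ij},$$

where the $\sigma_{ij}$ are independent uniform signs. This path has certificate $z_i$. Let $D$ give mass $p_i/m_i$ to the basis vector $e_{ij}$.

Each query reveals one sign, and the unqueried signs remain uniform given the transcript. Each unqueried $e_{ij}$ therefore contributes at least $\omega_i/m_i^2$ to the conditional expected error.

Summed over all points, these quantities total $\sum_i\omega_i/m_i\ge S^2/(4n)$, by Cauchy–Schwarz. Each is at most $S^2/(9n^2)$. After $n$ queries, at least $(\frac14-\frac19)S^2/n\ge S^2/(8n)$ remains. ∎

## C Other Information and Other Learners

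*Proof of Theorem 5.1.* **(a)** Let $d=2n$, let $D$ be uniform on the basis vectors, and let $f=\langle w,\cdot\rangle$ with independent uniform $w_j=\pm\sqrt{z/d}$. Then $\zeta(f)\le z$. At least half of the basis vectors are unobserved, and the expected error at each of them is at least $\sqrt{z/d}$. Some $w$ thus gives expected error at least $\sqrt{z/(8n)}$.

**(b)** Apply (a) to the given learner. Choose an orthogonal map that sends the resulting $w$ to $\sqrt z\,e_1$, and apply it to $D$. By invariance, the expected error is unchanged.

**(c)** By scaling, assume $z=1$. Put $m=\lceil2n/\log n\rceil$, $d=m+1$ and $x^*=(1,\dots,1)/\sqrt d$. Choose $J$ uniformly from $\{1,\dots,d\}$, and let $f=x_J$. Let $D$ put mass $1/4$ on each of $\pm x^*$, and mass $1/(2m)$ on each $e_j$ with $j\ne J$.

Suppose that $g=\sum a_\alpha x^\alpha\in\mathcal T_1$ agrees with $f$ at $\pm x^*$. Then

$$\sum_{|\alpha|\text{ odd}}a_\alpha d^{-|\alpha|/2}=d^{-1/2}.$$

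Since $[g]\le1$, this forces $g=a_0+\sum_jw_jx_j$ with $w_j\ge0$ and $\sum_jw_j=1$. Agreement at $x^*$ gives $a_0=0$. The error of $g$ is then $(1-w_J)/(2m)$.

Each $e_j$ with $j\ne J$ is unobserved with probability $(1-\frac1{2m})^n\ge e^{-n/m}\ge n^{-1/2}$. These events are pairwise negatively correlated, and $mn^{-1/2}\to\infty$. By Chebyshev's inequality, at least one occurs with probability $1-o(1)$. Both of $\pm x^*$ are also observed with probability $1-o(1)$.

Given such a sample, $J$ is uniform on at least two unobserved indices, so the conditional mean of $w_J$ is at most $1/2$. The expected error is at least $(1-o(1))/(4m)$, which exceeds $\log n/(9n)$ for large $n$. ∎

## D Other Input Domains

### D.1 Proof of Lemma 5.3

Let $\psi(t)$ equal $1$ for $|t|\le1/2$, $\sin^2(\pi t)$ for $1/2\le|t|\le1$, and $0$ otherwise. It is even and log-concave, with a Lipschitz derivative. On $(-1,1)$, the function $V=-\log\psi$ satisfies

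$$V''\psi=2\pi^2\,\mathbf 1\{|t|>1/2\}\quad\text{almost everywhere.}$$

Let $A\in\mathbb R^n$ have density

$$\rho(a)\propto e^{-\|a\|_2^2/32}\prod_j\psi(\langle X_j,a\rangle/\beta).$$

Set $U=X^{\mathsf T}A+U'$, where $U'$ is independent and uniform on $(-\beta,\beta)^M$. Then $U$ has a density, is symmetric, and lies in $(-2\beta,2\beta)^M$. Its law does not depend on the order of the rows.

Write $\rho=e^{-W}$ on the open convex set where $\rho>0$. Since $v_i=X^{\mathsf T}e_i$,

$$d_{\rm TV}(U,U+v_i)\le d_{\rm TV}(A,A+e_i)\le\tfrac12\int|\partial_i\rho|\le\tfrac12\sqrt{\mathbb E(\partial_iW(A))^2}.$$

It suffices to show that the last expectation is at most $1/4$.

**Integration by parts.** On a line parallel to $e_i$, the set where $\rho>0$ is an interval. On that interval $\rho''=((W')^2-W'')\rho$ almost everywhere, and $\rho'$ tends to zero at both ends. Both $(W')^2$ and $W''$ are nonnegative, so we may integrate over each line and then over all lines. With $T_j=\langle X_j,A\rangle/\beta$, this gives

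$$\mathbb E(\partial_iW)^2=\mathbb E\,\partial_i^2W=\frac1{16}+\frac1{\beta^2}\sum_jX_{ij}^2\,\mathbb EV''(T_j). \tag{9}$$

**Comparison with a Gaussian.** Fix $j$ with $X_j\ne0$. Let $Z_j=4\|X_j\|_2Z/\beta$, and let $\gamma$ be its density. The density of $T_j$ is proportional to $\gamma\psi\eta$, where $\eta$ is obtained by integrating the remaining factors of $\rho$ over the directions orthogonal to $X_j$.

The function $\eta$ is even. It is log-concave because marginals of log-concave functions are log-concave [Prékopa 1973]. It is therefore nonincreasing in $|t|$, and

$$\mathbb EV''(T_j)\le2\pi^2\,\frac{\int_{1/2<|t|<1}\gamma\eta}{\int_{|t|\le1/2}\gamma\eta}\le2\pi^2\,\frac{\Pr(1/2<|Z_j|<1)}{\Pr(|Z_j|\le1/2)}.$$

The last ratio is at most $\min\{1,\theta_j/(1-\theta_j)\}\le2\theta_j$. By (6), the quantity (9) is at most $1/16+4\pi^2/256<1/4$. ∎

### D.2 Upper Bounds in Theorem 5.2

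Predicting the first observed label everywhere has error at most $2\sqrt z$. For the other term in each minimum, we verify (6) for $v_i=\phi^n(x_i)$ and apply (5) with $b=2\beta$.

**Balls.** Theorem 4.4 covers $q=2$, so let $q>2$. Markov's inequality and $\mathbb E|Z|^q\le q^{q/2}$ give $\theta_j\le(8\sqrt q\|X_j\|_2/\beta)^q$. By (2),

$$\sum_j\|X_j\|_2^q\le n^{q/2-1}\sum_{i,j}|X_{ij}|^q\le n^{q/2}\kappa^q.$$

Hölder's inequality and $\theta_j\le1$ now give

$$\sum_jX_{ij}^2\theta_j\le\kappa^2\Big(\sum_j\theta_j\Big)^{1-2/q}\le\kappa^2\Big(\frac{8\kappa\sqrt{qn}}\beta\Big)^{q-2}.$$

For $\beta=16\kappa(qn)^{1/2-1/q}$, the right side is at most $\kappa^2(qn)^{1-2/q}=\beta^2/256$. The error is thus $O(\sqrt{qz}\,n^{-1/2-1/q})$.

**Cubes.** Put $L=\log(ed)$, $\lambda=4L^2/\max\{L,\log n\}$ and $\beta^2=128n\lambda$. There are at most $d^k$ columns of degree $k\ge1$, and their entries have absolute value at most $1/k$. Since $\Pr(|Z|>t)\le e^{-t^2/2}$, each has $\theta_j\le e^{-\lambda k^2}$. Using $\sum_{k\ge1}e^{-k}<1$,

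$$\sum_jX_{ij}^2\theta_j\le1+\sum_{k\ge1}d^ke^{-\lambda k^2}\le1+\max_{k\ge1}e^{kL-\lambda k^2}.$$

We need this to be at most $\beta^2/256=n\lambda/2$.

- If $\log n\le L$, it is at most $2\le2nL=n\lambda/2$.
- Otherwise it is at most $1+e^{L^2/(4\lambda)}=1+n^{1/16}\le2n/\log n\le n\lambda/2$.

The error is thus $O\big(\sqrt z\,L/\sqrt{n\max\{L,\log n\}}\big)$, as claimed. ∎

### D.3 Lower Bounds in Theorem 5.2

Both bounds come from one finite problem. Let $t\ge1$ be an integer, and let $m\ge1$ be the least power of two with $mt\ge2n$. Thus either $m=1$ or $m<4n/t$.

Let $H_{ah}=(-1)^{\langle a,h\rangle}$ be the $m\times m$ Hadamard matrix, indexed by bit strings. The domain consists of the $mt$ pairs $(a,j)$ with $j\le t$, under the uniform distribution. Define $m2^t$ functions on it by

$$g_{h,\sigma}(a,j)=H_{ah}\sigma_j,\qquad\sigma\in\{\pm1\}^t.$$

**Lemma D.1.** *Every $n$-sample learner has expected error at least $1/(8\pi\sqrt m)$ on some convex combination of the $g_{h,\sigma}$.*

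*Proof.* Draw $w=(w_{hj})$ from the product density $\rho$ of Lemma 4.3 with $b=1/m$. Put $f_w(a,j)=\sum_hH_{ah}w_{hj}$. Each vector $(mw_{hj})_{j\le t}$ lies in $[-1,1]^t$, so it is a convex combination of sign vectors. Hence $f_w$ is a convex combination of the $g_{h,\sigma}$.

Condition on the sampled points and the learner's randomness, and fix an unsampled point $(a,j)$. Let $v$ have entries $v_{hj}=bH_{ah}/(\pi\sqrt m)$ in column $j$, and zero elsewhere. Then $\|v\|_2=b/\pi$, so $d_{\rm TV}(w,w+v)\le1/2$.

The rows of $H$ are orthogonal. Adding $v$ therefore raises $f_w(a,j)$ by $\Delta=1/(\pi\sqrt m)$ and changes no other value. The learner's absolute error $\ell(w)$ at this point satisfies $\ell(w)+\ell(w+v)\ge\Delta$, so

$$2\,\mathbb E\,\ell(w)\ge\Delta\int\min\{\rho(w),\rho(w+v)\}\,dw\ge\Delta/2.$$

At least half of the points are unsampled, so the expected error is at least $\Delta/8$. ∎

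**Balls.** Take $t=\lceil q\rceil$ and $d=m2^t$. Map $(a,j)$ to the vector $d^{-1/q}(g_{h,\sigma}(a,j))_{h,\sigma}$, which has unit $\ell_q$ norm. Each convex combination of the $g_{h,\sigma}$, multiplied by $\sqrt z\,d^{-1/q}$, becomes a linear function in $\mathcal T_z$. Since $t/q\le3/2$,

$$R_q(n,d,z)\ge\frac{\sqrt z\;m^{-1/2-1/q}}{8\pi\cdot2^{3/2}}.$$

If $m=1$, this is $\Omega(\sqrt z)$. Otherwise $m<4n/q\le2n$, and it is $\Omega(\sqrt{qz}\,n^{-1/2-1/q})$.

**Cubes.** Let $s=\lfloor\frac12\log_2d\rfloor\ge3$ and $t=\max\{s,\lceil\log_2(2n)\rceil\}$. Then $\log_2m\le t\le\sqrt d+2$.

Every $g_{h,\sigma}$ is a product of some of the at most $2t$ basic functions $(-1)^{a_l}$ and $(-1)^{\mathbf 1\{j=l\}}$. Divide these into $k=\lceil2t/s\rceil$ groups of size at most $s$. We have $k\le3t/s$, and also $k\le\frac23(\sqrt d+2)+1\le\sqrt d$.

For each subset of each group, devote one input coordinate to the product of that subset. This uses at most $k2^s\le d$ coordinates, and we set any others to $1$. Each $g_{h,\sigma}$ is now a monomial of degree $k$. Their convex combinations, multiplied by $\sqrt z/k$, are polynomials in $\mathcal T_z$. Hence

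$$R_\infty(n,d,z)\ge\frac{\sqrt z\,s}{24\pi\,t\sqrt m}.$$

If $m=1$, then $t\ge2n>\lceil\log_2(2n)\rceil$, so $t=s$ and the bound is $\Omega(\sqrt z)$. Otherwise $m<4n/t$, and the bound is at least $\sqrt z\,s/(48\pi\sqrt{tn})$. Since $s\asymp\log d$ and $t\asymp\log(nd)$, this proves Theorem 5.2. ∎
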